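\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\AG}{A_{\mathrm{G}}}

\begin{document}

\title{\bf A Short Proof of the Generic Feedback Capacity Theorem for Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the feedback capacity theorem of Li and Shi. The nodes of a weighted directed graph share an unknown scalar map of generalized Lipschitz norm at most $L$ and are subject to bounded disturbances. The theorem says that feedback using the whole network flow can stabilize all graphs, of all sizes, with a given adjacency norm $\|\AG\|_\infty$ if and only if $L\|\AG\|_\infty<3/2+\sqrt2$. Our proof of sufficiency uses one monotone quantity: the width of the visited interval divided by the record distance from a new state to the earlier extreme states. Completing a square shows that this ratio allows only finitely many records, so the summability lemma of Xie and Guo is not needed. The asymptotic error bound of Li and Shi follows, even when a node observes only its neighbors and the extreme states with their outputs. Necessity is proved directly, on a one-node graph. We also show that the number of nodes in the necessity statement cannot be prescribed: for each $\mu<4$, every sufficiently large network with $L\|\AG\|_\infty<\mu$ can be stabilized by a centralized law.
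\end{abstract}

\section{Introduction}

\subsection{Background}
A controller for an unknown plant must learn the plant from the same trajectory that it is trying to keep bounded. Xie and Guo \cite{XG} determined when this is possible for the scalar system
\[
y(t+1)=f(y(t))+u(t)+w(t)
\]
with bounded disturbance $w$. One feedback law can stabilize every $f$ of generalized Lipschitz norm at most $L$ exactly when $L$ is smaller than
\[
\kappa:=3/2+\sqrt2 .
\]
Their law estimates $f$ from the nearest past state and steers toward the midpoint of the interval visited so far. Later work treated higher-order plants \cite{ZG}, controllers that store less data \cite{Sok,Yao}, and vector-valued plants \cite{Liu}. Li and Shi \cite{LS} extended the theorem to networks, where the critical value for generic graphs is $\kappa/\|\AG\|_\infty$.

\subsection{Motivation}
The sufficiency proof in \cite{LS} has three layers. It first derives coupled recursions for the left and right increments of the visited interval. It then proves these increments summable, by assuming divergence, extracting a subsequence, and taking a lower limit of ratios of partial sums. Finally, an argument about return times handles the switching of the controller. For necessity, \cite{LS} refers to the scalar proof in \cite{XG}.

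The summability argument goes back to \cite[Lemma 3.3]{XG} and remains in use. Yao \cite{Yao} invokes that lemma for his bounded-memory controller, and Liu \cite{Liu} identifies the scalar value of his game by citing the Xie--Guo theorem. It is therefore natural to look for a direct reason why the closed loop stays bounded.

\subsection{Main Results}
We prove the main theorem of \cite{LS} from the definitions. The proof covers its three versions, Theorems 1, 3 and 5 there, at once.
\begin{itemize}
\item[(i)] For $L\|\AG\|_\infty<\kappa$, the three layers above are replaced by one observation. Let $D_t$ be the width of the visited interval, and let $g_t$ be the record distance from a new state to the earlier extreme states. Then $D_t/g_t$ never decreases. Each new record multiplies it by at least a fixed factor larger than one, and no record can occur once it reaches $6$.
\item[(ii)] For $L\|\AG\|_\infty\ge\kappa$, a short induction constructs a destabilizing function on a one-node graph.
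\item[(iii)] The size of the graph in (ii) matters. For each $\mu<4$, centralized feedback stabilizes all sufficiently large networks with $L\|\AG\|_\infty<\mu$. This corrects a step in \cite{LS}, and it is not used in (i) or (ii).
\end{itemize}

Several ingredients come from earlier work. The nearest-neighbor estimator, the switch between the midpoint and zero, and the choice between two slopes in (ii) are due to Xie and Guo \cite{XG}. The use of the extreme states as shared data is due to Li and Shi \cite{LS}. Lemma~\ref{lem:square} below is the minimization that defines $\kappa$ in \cite[Lemma 2]{LS}, written in homogeneous form. Records of the nearest-neighbor distance are used in \cite[Lemma 5.1]{Liu} for a law with a fixed target, which in dimension one covers $L<2$. A related covering radius appears in \cite{Yao}. What we add in (i) is the monotone ratio, together with the observation that steering to zero never creates a record.

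\subsection{Paper Organization}
Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:law} defines the controller. The whole proof of the main theorem is in Section~\ref{sec:proofs}. Section~\ref{sec:conclusions} concludes, and the Appendix treats networks of prescribed size.

\medskip
\noindent{\em Notation}: For $x\in\mathbb R$ and $Y\subset\mathbb R$ we write $\dist(x,Y)=\inf_{y\in Y}|x-y|$. A maximum of distances over an empty index set is zero.

\section{The Model}\label{sec:model}

\subsection{Network Dynamics with Uncertainty}
Let $\mathrm G$ be a directed graph on $\mathrm V=\{1,\dots,n\}$ with at least one arc. Self arcs are allowed. Its adjacency matrix $\AG=(a_{ij})$ is real, and the neighbors of node $i$ form the set $\mathrm N_i=\{j:a_{ij}\ne0\}$. Throughout,
\[
a:=\|\AG\|_\infty=\max_{i}\sum_j|a_{ij}|>0 .
\]
The states $x_i$, outputs $z_i$ and inputs $u_i$ obey
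\begin{equation}\label{eq:model}
\begin{aligned}
z_i(t+1)&=f(x_i(t))+e_i(t),\\
x_i(t+1)&=\sum_{j\in\mathrm N_i}a_{ij}z_j(t+1)+u_i(t)+w_i(t),\qquad t=0,1,\dots,
\end{aligned}
\end{equation}
with $z_i(0)=0$. The disturbances satisfy $|e_i(t)|\le e_*$ and $|w_i(t)|\le w_*$. The controller knows neither $f:\mathbb R\to\mathbb R$ nor the bounds $e_*,w_*$.

\subsection{Feedback Laws over Networks}
The {\em network flow} at time $t$ consists of all states and outputs up to time $t$ and all inputs up to time $t-1$. Write $\overline x(s)=\max_jx_j(s)$ and $\underline x(s)=\min_jx_j(s)$. The {\em enhanced local flow} of node $i$ at time $t$ consists of the part of the network flow that belongs to $\mathrm N_i\cup\{i\}$, the extreme states $\overline x(s),\underline x(s)$ for $s\le t$, and the outputs generated by these extreme states for $s\le t-1$.\footnote{An extreme state $x_k(s)$ is thus paired with $z_k(s+1)$, as the estimator of \cite[Section 4.4]{LS} requires. Ties between nodes are broken by index.}

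\begin{definition}[\cite{LS}]
A feedback law is
\begin{itemize}
\item[(a)] global-knowledge/global-decision if the input vector at time $t$ is a function of the network flow and $\AG$;
\item[(b)] network-flow/local-decision if each node $i$ computes $u_i(t)$ on its own from the network flow and the $i$th row of $\AG$;
\item[(c)] max-enhanced-local-flow/local-decision if each node $i$ computes $u_i(t)$ on its own from its enhanced local flow and the $i$th row of $\AG$.
\end{itemize}
\end{definition}
Class (c) is contained in class (b), which is contained in class (a).

\subsection{Function Space and Stabilizability}
For $L>0$, let $\mathcal F_L$ be the set of functions $f:\mathbb R\to\mathbb R$ with
\[
\|f\|_{\rm q}:=\lim_{\alpha\to\infty}\ \sup_{x,y\in\mathbb R}\frac{|f(x)-f(y)|}{|x-y|+\alpha}\le L .
\]
It contains every $L$-Lipschitz function. For $f\in\mathcal F_L$ and $\rho>L$, let $W_f(\rho)$ be the infimum of all $c\ge0$ such that, for some $r\in(L,\rho)$,
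\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le r|x-y|+c\qquad\text{for all }x,y\in\mathbb R .
\end{equation}

\begin{definition}
A law stabilizes $(\mathrm G,\mathcal F_L)$ if all states, outputs and inputs in \eqref{eq:model} are bounded in time, for every $f\in\mathcal F_L$, every initial state and all bounded disturbances. Given $a$ and $L$, a law is a generic stabilizer if it stabilizes $(\mathrm G,\mathcal F_L)$ for every graph, of any size, with $\|\AG\|_\infty=a$.
\end{definition}

\section{Network Stabilizability Theorems}\label{sec:results}

\subsection{Generic Graphs}
\begin{theorem}[Generic Fundamental Limit \cite{LS}]\label{thm:main}
In each of the classes (a), (b) and (c), a generic stabilizer exists if and only if $L<\kappa/a$. More precisely:
\begin{itemize}
\item[(i)] There is one law of class (c), independent of $L$, that stabilizes $(\mathrm G,\mathcal F_L)$ whenever $L<\kappa/a$. It achieves
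\begin{equation}\label{eq:bound}
\limsup_{t\to\infty}|x_i(t)|\le\big(W_f(\kappa/a)+2e_*\big)a+w_*,\qquad i\in\mathrm V .
\end{equation}
\item[(ii)] Let $L\ge\kappa/a$, and let $\mathrm G$ be a single node with a self arc of weight $\pm a$. For every law of class (a), every initial state and all disturbance sequences, there is an $L$-Lipschitz function $f$ for which $\limsup_{t\to\infty}|x_1(t)|=\infty$.
\end{itemize}
\end{theorem}

In \cite{LS}, the bound \eqref{eq:bound} is obtained for classes (a) and (b). Part (i) shows that it also holds for class (c).

\subsection{Graphs of Prescribed Size}\label{sec:size}
For necessity, \cite{LS} adds $n-1$ isolated nodes to the graph in (ii), on the premise that they reveal nothing about $f$. If their outputs are withheld from the controller, the premise holds, and our proof of (ii) applies word for word to node $1$, for every $n$. In the model \eqref{eq:model}, however, those outputs are observed, so an isolated node can be sent to sample $f$. The next theorem shows that, for large $n$, no other choice of graph repairs this.

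\begin{theorem}[Large Networks]\label{thm:large}\mbox{}
\begin{itemize}
\item[(i)] For every $\mu<4$ there is $n_0$ such that, if $\mathrm G$ has at least $n_0$ nodes and $aL<\mu$, then some law of class (a) stabilizes $(\mathrm G,\mathcal F_L)$.
\item[(ii)] Let $n$ be arbitrary and $aL\ge4$. Let $\mathrm G$ have a self arc of weight $a$ at each node and no other arcs. For every law of class (a), every initial state and all disturbance sequences, some $L$-Lipschitz function $f$ makes the network state unbounded.
\end{itemize}
\end{theorem}

Thus the necessity statement of \cite{LS} is true when the choice of the graph includes its size, as in Theorem~\ref{thm:main}. It is false at $aL=\kappa$ if a large $n$ is fixed beforehand.

\section{The Stabilizing Feedback Law}\label{sec:law}
Put
\[
Y_t=\{\overline x(s),\underline x(s):0\le s\le t\},\qquad I_t=[\min Y_t,\max Y_t].
\]
So $I_t$ is the smallest interval containing all states up to time $t$. Let $D_t$ be its length and $m_t$ its midpoint.

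\medskip
\noindent[{\bf Estimator}] At time $t\ge1$, node $i$ has seen the output generated by each state in
\[
X_i(t)=Y_{t-1}\cup\{x_j(s):j\in\mathrm N_i,\ s\le t-1\}.
\]
For $j\in\mathrm N_i$, it selects a state in $X_i(t)$ nearest to $x_j(t)$, breaking ties by any fixed rule, and takes the corresponding output as $\widehat f_i(x_j(t))$. It also computes
\[
\delta_i(t)=\max_{j\in\mathrm N_i}\dist\big(x_j(t),X_i(t)\big).
\]

\noindent[{\bf Feedback}] Set $u_i(0)=0$ and, for $t\ge1$,
\begin{equation}\label{eq:law}
u_i(t)=v_i(t)-\sum_{j\in\mathrm N_i}a_{ij}\widehat f_i(x_j(t)),\qquad
v_i(t)=\begin{cases}0,&\delta_i(t)\le1,\\ m_t,&\delta_i(t)>1.\end{cases}
\end{equation}
We call $v_i(t)$ the {\em target} of node $i$. The law belongs to class (c). It is the max-consensus law of \cite{LS} with a switch that each node operates for itself.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofs}

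\subsection{Preliminary Lemmas}
\begin{lemma}\label{lem:lip}
If $f\in\mathcal F_L$ and $r>L$, then \eqref{eq:lip} holds for some $c\ge0$.
\end{lemma}
{\it Proof.} For some $\alpha>0$ the supremum in the definition of $\|f\|_{\rm q}$ is at most $r$. Take $c=r\alpha$. \hfill$\square$

\begin{lemma}\label{lem:square}
For all real $D$ and $g$, we have $\kappa Dg\le(D+g)(D/2+g)$.
\end{lemma}
{\it Proof.} The right side minus the left side equals $(g-D/\sqrt2)^2$. \hfill$\square$

\subsection{Proof of Sufficiency}
Fix any pair $(r,c)$ satisfying \eqref{eq:lip} with $L<r<\kappa/a$. Such pairs exist by Lemma~\ref{lem:lip}. Put $E=(c+2e_*)a+w_*$. For $j\in\mathrm N_i$, the outputs $z_j(t+1)$ and $\widehat f_i(x_j(t))$ are generated by states at most $\delta_i(t)$ apart, so they differ by at most $r\delta_i(t)+c+2e_*$. Substituting \eqref{eq:law} in \eqref{eq:model} gives
\begin{equation}\label{eq:step}
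|x_i(t+1)-v_i(t)|\le ar\,\delta_i(t)+E,\qquad t\ge1 .
\end{equation}
Choose $M\in(ar,\kappa)$, and choose $R$ with $I_1\subset[-R,R]$. Define
\[
g_1=\max\Big\{2R+ar+E,\ \frac{E}{M-ar}\Big\},\qquad
g_{t+1}=\max\Big\{g_t,\ \max_{j\in\mathrm V}\dist\big(x_j(t+1),Y_t\big)\Big\}.
\]
Then $\delta_i(t)\le g_t$ and $E\le(M-ar)g_t$, so \eqref{eq:step} yields
\begin{equation}\label{eq:radius}
|x_i(t+1)-v_i(t)|\le Mg_t,\qquad t\ge1 .
\end{equation}

\noindent{\it Step 1: Every point of $I_t$ is within $g_t$ of $Y_t$.} This holds for $t=1$ because $D_1\le2R$. A point of $I_{t+1}\setminus I_t$ lies between a new state and the endpoint of $I_t$ nearest to that state. These two are at most $g_{t+1}$ apart, and the endpoint belongs to $Y_t$. The claim follows by induction.

\medskip
\noindent{\it Step 2: The sequence $g_t$ is bounded.} Call $t$ a {\em record time} if $g_{t+1}>g_t$. At such a time, some state $x_i(t+1)$ is at distance $g_{t+1}$ from $Y_t$. By Step 1 it lies outside $I_t$, and hence at distance $g_{t+1}$ from $I_t$. Its target was $m_t$. Indeed, if $\delta_i(t)\le1$, then \eqref{eq:step} would put it within $R+ar+E\le g_1$ of $Y_0$. Therefore, using \eqref{eq:radius},
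\begin{equation}\label{eq:two}
D_t+g_{t+1}\le D_{t+1},\qquad D_t/2+g_{t+1}\le Mg_t .
\end{equation}
Multiplying these inequalities and applying Lemma~\ref{lem:square} gives $\kappa D_tg_{t+1}\le MD_{t+1}g_t$, that is,
\begin{equation}\label{eq:key}
\frac{D_{t+1}}{g_{t+1}}\ \ge\ \frac{\kappa}{M}\cdot\frac{D_t}{g_t}.
\end{equation}
At all other times $g_{t+1}=g_t$, so the ratio $D_t/g_t$ never decreases. By \eqref{eq:two}, it is at least $1$ after the first record time and less than $2M$ at every record time. Since $\kappa/M>1$, inequality \eqref{eq:key} leaves room for only finitely many record times. Hence $g:=\sup_tg_t<\infty$.

\medskip
\noindent{\it Step 3: The states are bounded.} Let $K=R+2Mg$, and suppose $I_t\subset[-K,K]$, as is the case for $t=1$. Since $I_t$ meets $[-R,R]$, we have $|m_t|\le(K+R)/2$. By \eqref{eq:radius},
\[
|x_i(t+1)|\le(K+R)/2+Mg=K .
\]
So all states stay in $[-K,K]$. The outputs and inputs are then bounded by \eqref{eq:lip} and \eqref{eq:model}.

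\medskip
\noindent{\it Step 4: The error bound.} For any $\varepsilon>0$, only finitely many terms of a bounded sequence are farther than $\varepsilon$ from all earlier terms, since such terms are pairwise $\varepsilon$-separated. Applying this to each sequence $x_j$ gives $\delta_i(t)\to0$. Thus $v_i(t)=0$ for large $t$, and \eqref{eq:step} gives $\limsup_t|x_i(t)|\le E$. The law does not depend on $(r,c)$, so we may take the infimum over these pairs. This proves \eqref{eq:bound}. \hfill$\square$

\subsection{Proof of Necessity}\label{sec:nec}
Fix the law, the initial state and the disturbances. As before, $I_t$ is the smallest interval containing $x_1(0),\dots,x_1(t)$, with length $D_t$ and midpoint $m_t$. Put $p_t=D_t-D_{t-1}=\dist(x_1(t),I_{t-1})$.

We define $f$ on $I_0,I_1,\dots$ in turn, keeping it $L$-Lipschitz. Its values on $I_{t-1}$ determine the flow at time $t$, and hence $u_1(t)$. Later extensions of $f$ do not change them. We maintain
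\begin{equation}\label{eq:inv}
p_t>0,\qquad D_{t-1}\le\sqrt2\,p_t .
\end{equation}
The input $u_1(0)$ does not depend on $f$, so we can choose $f(x_1(0))$ to make $x_1(1)\ne x_1(0)$. Since $D_0=0$, this gives \eqref{eq:inv} for $t=1$.

Suppose that $f$ is defined on $I_{t-1}$ and that \eqref{eq:inv} holds. Then $D_t\le(1+\sqrt2)p_t$. Extend $f$ continuously to $I_t$ by an affine piece of slope $L$ or $-L$. The two resulting values of $x_1(t+1)$ differ by $2aLp_t\ge2\kappa p_t$, so one of them is at least $\kappa p_t$ from $m_t$. With that choice,
\[
p_{t+1}\ \ge\ \kappa p_t-\frac{D_t}{2}\ \ge\ \Big(1+\frac1{\sqrt2}\Big)p_t\ \ge\ \frac{D_t}{\sqrt2}.
\]
This proves \eqref{eq:inv} for $t+1$. It also shows that $p_t\to\infty$, so the state is unbounded. Finally, extend $f$ by continuity to the closure of the interval $\bigcup_tI_t$, and by a constant beyond any finite endpoint. The result is $L$-Lipschitz on $\mathbb R$ and produces the same trajectory. \hfill$\square$

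\section{Conclusions}\label{sec:conclusions}
The generic feedback capacity follows from comparing the width of the visited interval with the distance by which new states leave it. Below the critical value, each record increases their ratio by a definite factor. At or above it, an adversary keeps the ratio $D_t/p_t$ at most $1+\sqrt2$ forever.

The proof is also quantitative. Step 2 allows at most $J=2+\log6/\log(\kappa/M)$ record times, whatever the number of nodes. Each multiplies $g_t$ by less than $3$, so $|x_i(t)|\le R+6\cdot3^Jg_1$ for all $i$ and $t$.

Theorem~\ref{thm:large} shows that, for centralized laws, the critical value of $aL$ for the worst graph on exactly $n$ nodes tends to $4$. We have not determined this value for any fixed $n\ge2$.

\section*{Appendix. Proof of Theorem \ref{thm:large}}

\subsection*{Part (i)}
A few groups of nodes will sample $f$ on a growing sequence of intervals. The unknown constants are handled by restarting at larger scales, a standard device that is also used in \cite[Appendix A]{Liu}.

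\medskip
\noindent{\it Step 1: Constants.} We may assume $3\le\mu<4$. Fix $\ell\in(\mu,4)$ and set
\[
b_0=0,\qquad b_1=1,\qquad b_{k+1}=\ell(b_k-b_{k-1}).
\]
This sequence cannot increase strictly forever. If it did, the ratios $\xi_k=b_k/b_{k-1}>1$, $k\ge2$, would satisfy $\xi_{k+1}=\ell(1-1/\xi_k)\le(\ell/4)\xi_k$, which is impossible. Let $T$ be the first index with $b_{T+1}\le b_T$. Choose $h>0$ such that
\[
13h\le(\ell-\mu)(b_k-b_{k-1}),\qquad 1\le k\le T .
\]
In particular $13h\le1\le b_T$. Put
\[
q=\lceil b_T/h\rceil,\qquad \eta=\frac{h}{Tqb_T+4^{T+2}},\qquad n_0=q+\lceil Tq4^T/\eta\rceil .
\]

\noindent{\it Step 2: The sampling nodes.} Let $n\ge n_0$ and $aL<\mu$, and let $B$ be the matrix with entries $\mu|a_{ij}|/a$. Its row sums are at most $\mu<4$. So for $d\le T$, each row of $B^d$ has at most $4^T/\eta$ entries larger than $\eta$. We can therefore choose sets $P_T,P_{T-1},\dots,P_1$ of $q$ nodes each, in this order and not necessarily disjoint, such that
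\begin{equation}\label{eq:weak}
[B^{k-s}]_{ij}\le\eta\qquad\text{whenever } s<k,\ i\in P_k,\ j\in P_s .
\end{equation}
Indeed, at most $Tq4^T/\eta$ nodes are excluded at each stage.

\medskip
\noindent{\it Step 3: The law.} Let $X_t$ be the set of all states up to time $t$. Use the input formula in \eqref{eq:law}, with nearest neighbors taken in $X_{t-1}$ and with the targets specified below. Apply Lemma~\ref{lem:lip} with $r=\mu/a$. The computation that gave \eqref{eq:step} now gives
\begin{equation}\label{eq:stepB}
|x_i(t+1)-v_i(t)|\le\sum_jB_{ij}\dist\big(x_j(t),X_{t-1}\big)+E,\qquad t\ge1 .
\end{equation}
A {\em sweep} starting at time $\tau$ has scale $S=(\tau+\max_{x\in X_\tau}|x|)/\eta$. For $k=1,\dots,T$, the targets $v_i(\tau+k-1)$, $i\in P_k$, are the midpoints of the $q$ equal subintervals of $[-b_kS,b_kS]$. All other targets are zero. The first sweep starts at time $1$. A new sweep starts at the first time $t>\tau+T$ at which some state lies outside $[-b_TS,b_TS]$.

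If there are finitely many sweeps, the states are bounded, and then so are the outputs and inputs. It thus suffices to show that a sweep with $\tau\ge E$ is the last one.

\medskip
\noindent{\it Step 4: The samples are accurate.} Consider such a sweep. Count time from $\tau$ and measure lengths in units of $S$. Then $E\le\eta$, and $X_0\subset[-\eta,\eta]$. Let $y(k)$ be the vector with entries $|x_i(k)|$. Since $\dist(x_j(k),X_{k-1})\le y_j(k)+\eta$, inequality \eqref{eq:stepB} gives, for $0\le k<T$,
\[
|x_i(k+1)-v_i(k)|\le[By(k)]_i+5\eta,\qquad
y(k+1)\le By(k)+b_T\mathbf 1_{P_{k+1}}+5\eta\mathbf 1 .
\]
Here $\mathbf 1_P$ is the indicator vector of $P$, $\mathbf 1=\mathbf 1_{\mathrm V}$, and the second inequality is entrywise. Iterating from $y(0)\le\eta\mathbf 1$, we obtain for $1\le k\le T$
\begin{equation}\label{eq:acc}
|x_i(k)-v_i(k-1)|\le b_T\sum_{s=1}^{k-1}[B^{k-s}\mathbf 1_{P_s}]_i+5\eta\sum_{d=0}^k4^d .
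\end{equation}
By \eqref{eq:weak} and the choice of $\eta$, the right side is at most $h$ if $i\in P_k$. It is also at most $h$ for every $i$ if $k=1$. Consequently, every point of $[-b_k,b_k]$ is within $2h$ of $X_k$, for $0\le k\le T$.

\medskip
\noindent{\it Step 5: The states are trapped.} We claim that $|x_i(k)|\le b_k+h$ for all $i$ and $1\le k\le T$. By \eqref{eq:acc}, this holds for $k=1$, and it holds at time $k$ for the nodes of $P_k$. If it holds for all nodes at time $k$, then $\dist(x_j(k),X_{k-1})\le b_k-b_{k-1}+3h$ for every $j$. By \eqref{eq:stepB}, each node with target zero then satisfies
\[
|x_i(k+1)|\le\mu(b_k-b_{k-1})+13h\le b_{k+1}.
\]
This proves the claim by induction. At time $T$ all targets are zero, so the same estimate gives $|x_i(T+1)|\le b_{T+1}\le b_T$. From then on, states in $[-b_T,b_T]$ are within $2h$ of $X_T$, so the next states have modulus at most $8h+\eta\le b_T$. No further sweep starts. \hfill$\square$

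\subsection*{Part (ii)}
This is the argument of \cite[Theorem 2]{LS}, applied to self arcs. Follow Section~\ref{sec:nec}, with $I_t$ containing the states of all nodes and $p_t=\max_i\dist(x_i(t),I_{t-1})$. Now $D_t\le D_{t-1}+2p_t$. We maintain $p_t>0$ and $D_{t-1}\le2p_t$. For $t=1$, this holds if $f$ is a sufficiently large constant on $I_0$.

Given these inequalities at time $t$, we have $D_t\le4p_t$. Let node $i$ attain $p_t$. Extend $f$ continuously to $I_t$, with slope $\pm L$ on the side of $x_i(t)$ and slope zero on the other side. The two values of $x_i(t+1)$ differ by at least $8p_t$, so one choice gives
\[
p_{t+1}\ge4p_t-D_t/2\ge2p_t\ge D_t/2 .
\]
The induction continues and $p_t\to\infty$. Extend $f$ to $\mathbb R$ as before. \hfill$\square$

\end{document}
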